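# The price of sup-norm contraction in robust estimation of monotone Lipschitz boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The order-$m$ and order-$\alpha$ frontier estimators and their isotonized versions are scale equivariant, and they are sup-norm contractions of the vector of outputs. We determine, up to constants, how accurate and how robust any estimator with these two properties can be. The frontier is a positive monotone Lipschitz function of $p$ inputs, the input density is bounded above and below, and an output lies within $t$ of the frontier with conditional probability at least of order $t^\beta$. An adversary replaces a fraction $\varepsilon$ of the $n$ observations. The loss is the $L^s$ distance on an interior cube, truncated at one.

For $\beta=s=1$, the best equivariant contraction has risk of order $n^{-1/(p+1)}+\varepsilon^{(p+1)/(2p+1)}$. The isotonized quantile frontiers cannot do better than $\varepsilon^{1/(p+1)}$, whereas without contraction the second term falls to $\varepsilon$. For all $\beta$, all $s$ and every Lipschitz constant between 1 and 2 in the outputs, we find the exact order of the trade-off between the risks on clean and on contaminated data. Among equivariant contractions, a max–min of conditional quantiles attains the whole trade-off.

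*AMS subject classification:* 62G05; 62G35; 62C20

*Keywords:* Monotone boundary; Isotonization; Sup-norm contraction; Outliers; Minimax lower bound

## 1. Introduction and basic notation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^p_+$ lists the inputs of a firm and $Y\ge0$ is its output. The production frontier $\varphi(x)$ is the right endpoint of the law of $Y$ given $X\le x$, vectors being compared componentwise. Its simplest estimator, the free disposal hull (FDH) $\max\{Y_i:X_i\le x\}$ of Deprins et al. [14], follows every large outlier. Cazals et al. [5] replaced it by $\widehat\varphi_{m,n}(x)$, the expected maximum of $m$ draws with replacement from the outputs with $X_i\le x$. Aragon et al. [1] used the empirical $\alpha$-quantile $\widehat q_{\alpha,n}(x)$ of the same outputs. We set such statistics to zero when no observation qualifies.

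These partial frontiers need not be monotone. Following an idea of Mukerjee and Stern [20], Daouia and Simar [12] isotonize them on a compact set $D$ by the operator
$$g^\#(x)=\tfrac12\Big\{\sup_{x'\in D,\,x'\le x}g(x')+\inf_{x'\in D,\,x'\ge x}g(x')\Big\}.$$
Their convergence theorems use the fact that $\#$ is a contraction in sup-norm, and their examples suggest that it also improves resistance to outliers. We ask how much resistance is compatible with contraction.

An estimator is a measurable map $T$ from the inputs $\mathbf X$ and the outputs $\mathbf Y\in\mathbb R_+^n$ to functions on $D$. For $\delta\ge0$, let $\mathcal T_\delta$ be the class of estimators such that, for all $\mathbf X,\mathbf Y,\mathbf Y'$ and $\lambda>0$,
$$T(\mathbf X,\lambda\mathbf Y)=\lambda T(\mathbf X,\mathbf Y),\tag{1}$$
$$\|T(\mathbf X,\mathbf Y)-T(\mathbf X,\mathbf Y')\|_\infty\le(1+\delta)\max_i|Y_i-Y_i'|.\tag{2}$$
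By (1), the unit of output is immaterial. Condition (2) with $\delta=0$ says that recording errors in the outputs are never amplified. The class $\mathcal T_0$ is stable under maxima, minima and convex combinations with weights depending on the inputs. It therefore contains the FDH, $\widehat\varphi_{m,n}$, $\widehat q_{\alpha,n}$, $\widehat\varphi^\#_{m,n}$ and $\widehat q^\#_{\alpha,n}$. It also contains the result of applying any other equivariant contracting isotonization to a partial frontier.

Fix $\beta>0$, $L>0$, $\nu>1$, $0<a<1$ and $0<d<1/2$. Put $I=[0,1]^p$ and $D=[d,1-d]^p$. Throughout, the law of $(X,Y)$ on $I\times\mathbb R_+$ satisfies the following conditions.

* **(A1)** $X$ has a density with values in $[a,1/a]$.
* **(A2)** $\varphi:I\to[1,\nu]$ is nondecreasing and $|\varphi(x)-\varphi(x')|\le L|x-x'|_\infty$.
* **(A3)** $Y\le\varphi(X)$, and $P(\varphi(X)-Y\le t\mid X)\ge at^\beta$ for $0\le t\le1$.

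The usual case of a joint density bounded away from zero corresponds to $\beta=1$.

A *$k$-corruption* of the sample is obtained by replacing at most $k$ pairs by arbitrary points of $I\times\mathbb R_+$. The replacement may depend on the data and on their law. For $1\le s<\infty$, let $\|\cdot\|_s$ be the $L^s$ norm for the uniform probability on $D$, and let $\|\cdot\|_\infty$ be the supremum on $D$. Define
$$R_s(T,k)=\sup E\min\{1,\|T-\varphi\|_s\},$$
where $T$ is computed from the corrupted sample, and the supremum is over all laws satisfying (A1)–(A3) and all $k$-corruptions. This risk is nondecreasing in $s$ and in $k$.

Minimax rates for boundaries without outliers are classical; see Korostelev et al. [19], Härdle et al. [16] and Jirak et al. [18]. Influence functions and breakdown values of partial frontiers were studied by Daouia and Ruiz-Gazen [11] and Daouia and Gijbels [9]. Daouia and Park [10] developed the asymptotic theory of envelope isotonization, and Yang and Barber [21] studied contraction properties of isotonic regression. Dai et al. [8] compared partial frontiers with isotonic quantile regression by simulation.

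The closest rates under contamination are those of Zhao and Wan [22]. For Lipschitz regression they obtain the $L^2$ term $(k/n)^{(p+2)/(2p+2)}$, up to logarithms, by applying a robust shape correction to a local estimator. They place no restriction on the estimator. That structural axioms can restrict robustness is known in location problems, from Bassett [2] for monotone equivariant estimators and from Chen and Cherapanamjeri [6] for affine equivariant ones.

Our main result is a lower bound for every member of $\mathcal T_\delta$, together with estimators that attain it for all $k$ at once. To our knowledge, no such bound was available. It shows that the estimators of [12] can be improved by a power of $k/n$ in every $L^s$, $s<\infty$, while keeping (1) and contraction. A further power can be gained only by giving up one of these two properties.

## 2. Contracting estimators of the upper boundary

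Let $n\ge3$, $0\le k\le n$ and $1\le s\le\infty$. The letters $c,C$ denote positive constants depending only on $p,\beta,L,\nu,a,d,s$, and $\asymp$ means equality up to such constants. Write
$$\varepsilon=\frac kn,\qquad\gamma=\frac1p+\frac1s,\qquad\rho_s=n^{-1/(p+\beta)}\ \ (s<\infty),\qquad\rho_\infty=\Big(\frac{\log n}n\Big)^{1/(p+\beta)},$$
and
$$\Phi_s(k)=\rho_s+\varepsilon^{1/\beta}+\varepsilon^{p\gamma/(p+\beta)},\qquad\Lambda_s(k,t)=\min\{1,\varepsilon/t^\beta\}^{\gamma}\quad(t>0).$$
The term $\Phi_s$ limits all estimators, by standard arguments, and serves as a benchmark. The term $\Lambda_s$ is the price of (1) and (2).

**Theorem 2.1.** *Let $\delta\ge0$ and $T\in\mathcal T_\delta$, and let $\eta=R_1(T,0)$ be its $L^1$ risk on clean data. Then $\eta>0$ and, for every $k$,*
$$R_s(T,k)\ge c\,\{\Phi_s(k)+\eta+\Lambda_s(k,\eta+\delta)\}.$$

Thus better accuracy on clean data forces a larger error under contamination. In particular, the risk stays bounded away from zero once $k$ is of order $n(\eta+\delta)^\beta$. The estimator is not assumed to be monotone in $x$. The term $\Lambda_s$ already arises with uniform inputs, additive errors of known law, and corruption of the outputs alone.

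To attain the bound, let $\widehat q_{\alpha,n}[u,v]$ be the smallest $y\ge0$ exceeded by at most a proportion $1-\alpha$ of the outputs with $u\le X_i\le v$. Define the *max–min quantile frontier*
$$\widetilde q_{\alpha,n}(x)=\max_{u\in I,\,u\le x}\ \min_{v\in I,\,v\ge x}\widehat q_{\alpha,n}[u,v].\tag{3}$$
If $u$ is frozen at the origin and $v$ is restricted to $D$, this is the lower envelope of $\widehat q_{\alpha,n}$ used in [12]. Formula (3) is the quantile version of the block estimator of Fokianos et al. [15] and Deng and Zhang [13]. For one input, max–min quantiles appear in Casady and Cryer [4]. The estimator is nondecreasing in $x$, belongs to $\mathcal T_0$, and has $\alpha$ as its only tuning parameter.

**Theorem 2.2.** *Let $0<t\le1$ and $\alpha=1-t^\beta$. For every $k$,*
$$R_s(\widetilde q_{\alpha,n},k)\le C\{\rho_s+t+\Lambda_s(k,t)\}.$$

When $\delta>0$, there is room to remove the bias $t$. Let $\mathbf 1=(1,\dots,1)$ and $D'=(d/2,1-d/2)^p$. For $x\in D'$, let $Y_{(j)}(x)$ be the $j$th largest output with input in $B_x=[x-\rho_s\mathbf 1,x]$, or zero if there are fewer than $j$. Put
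$$\sigma(j)=\Big(\frac j{n\rho_s^p}\Big)^{1/\beta},\qquad\kappa=2\Big(\frac{4^{p+1}}{a^2}\Big)^{1/\beta},$$
$$H(x)=\min_{j\ge0:\ \kappa\sigma(j)\le\delta}\{1+\kappa\sigma(j)\}\,Y_{(j+1)}(x).\tag{4}$$
Bias-corrected order statistics are used against one-sided contamination, in a Gaussian setting, by Carpentier et al. [3]. We isotonize $H$ by block medians:
$$g^\flat(x)=\sup_{u<x}\ \inf_{v>x}\ \operatorname{med}_{[u,v]}g,\qquad\widetilde\varphi_{\delta,n}=H^\flat.$$
Here $u$ and $v$ range over the rational points of $D'$, the inequalities are strict in each coordinate, and med is the lower median for Lebesgue measure on the box. The operator $\flat$ is positively homogeneous and sup-norm contracting, and it returns nondecreasing functions. Hence $\widetilde\varphi_{\delta,n}$ is a monotone estimator in $\mathcal T_\delta$. It does not depend on $k$.

**Theorem 2.3.** *Let $0<\delta\le1$. For every $k$,*
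$$R_s(\widetilde\varphi_{\delta,n},k)\le C\{\Phi_s(k)+\Lambda_s(k,\delta)\}.$$

Up to constants, no other estimators are needed.

**Corollary 2.4.** *Fix $s$, let $0\le\delta\le1$ and $T\in\mathcal T_\delta$, and put $\eta=R_1(T,0)$. Let $T'=\widetilde q_{1-\eta^\beta,n}$ if $\eta\ge\delta$, and $T'=\widetilde\varphi_{\delta,n}$ otherwise. Then $T'\in\mathcal T_\delta$ and*
$$R_s(T',k)\le C\,R_s(T,k)\qquad\text{for all }k.$$
*In particular, every member of $\mathcal T_0$ is matched by a single max–min quantile frontier, for all $k$ and all $s$.*

**Corollary 2.5.** *Let $k\ge1$ and $t_*=\varepsilon^{\gamma/(1+\beta\gamma)}$. Then*
$$\inf_{T\in\mathcal T_0}R_s(T,k)\asymp\rho_s+t_*,\qquad\inf_{\text{all }T}R_s(T,k)\asymp\Phi_s(k),$$
*and, uniformly in $0<\delta\le1$,*
$$\inf_{T\in\mathcal T_\delta}R_s(T,k)\asymp\Phi_s(k)+\min\{t_*,(\varepsilon/\delta^\beta)^\gamma\}.$$

Relaxing the Lipschitz constant therefore brings no gain in rate while $\delta\le t_*$, and it removes the whole price once $\delta\ge\varepsilon^{1/(p+\beta)}$. Both thresholds tend to zero with $\varepsilon$.

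The next statement places the earlier estimators on this scale. Its breakdown assertions are elementary and of the kind studied in [9].

**Proposition 2.6.** *If $T$ is $\widehat\varphi_{m,n}$ or $\widehat\varphi^\#_{m,n}$, then $R_1(T,1)=1$. If $T$ is $\widehat q_{\alpha,n}$ or $\widehat q^\#_{\alpha,n}$ with a nonrandom order $\alpha$, then $R_1(T,0)\ge c(1-\alpha)^{1/(p+\beta)}$, and $R_1(T,k)=1$ for $k>n(1-\alpha)$. Hence $R_1(T,k)\ge c\,\varepsilon^{1/(p+\beta)}$ whatever $\alpha$ is chosen.*

For $s<\infty$ we have $p\gamma>1$, and so
$$\frac1{p+\beta}<\frac\gamma{1+\beta\gamma}<\min\Big\{\frac1\beta,\frac{p\gamma}{p+\beta}\Big\}.$$
These are the two polynomial gaps announced in Section 1.

## 3. Lemmas and proofs

An estimator that is accurate for a nearly flat frontier must react to a thin top layer of outputs. Equivariance lets us magnify that layer, and contraction then prevents the estimator from treating it as contamination. The first lemma makes this precise. It is related to the link between contraction and order preservation found by Crandall and Tartar [7], but it needs no translation equivariance.

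**Lemma 3.1.** *Let $T\in\mathcal T_\delta$ and $\theta>0$, and let $1\le\varphi\le\psi$ be functions on $I$. Fix the inputs and numbers $U_i\in[0,1]$. Put $\psi_\theta=(\psi+\theta)/(1+\theta)$ and*
$$Y_i^*=\psi_\theta(X_i)-U_i,\qquad Y_i'=\max\{\varphi(X_i)-U_i,\ \psi(X_i)-(1+\theta)U_i\}.$$
*Then, everywhere on $D$,*
$$T(\mathbf X,\mathbf Y')\ge\psi-(1+\theta)\,|T(\mathbf X,\mathbf Y^*)-\psi_\theta|-\delta\theta.$$

**Proof.** Both output vectors are nonnegative, and
$$(1+\theta)Y_i^*-Y_i'=\min\{\psi(X_i)-\varphi(X_i)+\theta(1-U_i),\ \theta\}\in[0,\theta].$$
By (1) and (2), $T(\mathbf X,\mathbf Y')\ge(1+\theta)T(\mathbf X,\mathbf Y^*)-(1+\delta)\theta$. Now use $(1+\theta)\psi_\theta=\psi+\theta$. □

In all lower bounds, the $X_i$ are uniform on $I$, and the $U_i$ are independent of them and of each other, with $P(U_i\le t)=t^\beta$ on $[0,1]$. For any $\varphi$ satisfying (A2), the outputs $\varphi(X_i)-U_i$ then satisfy (A3). Set
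$$\ell=\tfrac12\min\{L,\nu-1,1\},\qquad\zeta=\frac\ell{8p},\qquad\varphi_0(x)=1+\frac\ell p(x_1+\dots+x_p).$$
For $0<h\le1-2d$, take $\lfloor(1-2d)/h\rfloor^p$ disjoint open cubes $Q\subset D$ of side $h$. Let $Q^\circ$ be the concentric cube of side $h/2$. The cubes $Q^\circ$ cover at least a fraction $4^{-p}$ of $D$. The bumps $b_Q(x)=(\ell/p)\operatorname{dist}_\infty(x,Q^c)$ satisfy
$$0\le b_Q\le h\,1_Q,\qquad b_Q\ge2\zeta h\ \text{ on }Q^\circ.\tag{5}$$
A sum of distinct bumps is $(\ell/p)$-Lipschitz, while $\varphi_0(x')-\varphi_0(x)\ge(\ell/p)|x'-x|_\infty$ for $x\le x'$. Consequently $\varphi_0$ plus any such sum satisfies (A2).

The benchmark follows from the usual two-point and hypercube arguments (compare [16,22]).

**Lemma 3.2.** *Every estimator satisfies $R_s(T,k)\ge c\,\Phi_s(k)$.*

**Proof.** Let $A=1/(a^{-1/\beta}-1)$. If $0\le b\le h$ and $\varphi_0+b$ satisfies (A2), put
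$$Y_i^b=\varphi_0(X_i)-U_i+b(X_i)\,1(U_i\le Ah).$$
The gap $(\varphi_0+b)(X_i)-Y_i^b$ lies between $0$ and $(1+1/A)U_i=a^{-1/\beta}U_i$. So (A3) holds with frontier $\varphi_0+b$.

For $k\ge1$, take either $b\equiv\ell h$ with $h=c_1\varepsilon^{1/\beta}$, or $b=b_Q$ with $h=c_1\varepsilon^{1/(p+\beta)}$. If $c_1$ is small, $\mathbf Y^b$ and $\mathbf Y^0$ differ in at most $k/2$ places on average. With probability at least $1/2$, the clean sample $\mathbf Y^b$ is therefore a $k$-corruption of $\mathbf Y^0$. The triangle inequality gives $2R_s(T,k)\ge\|b\|_s/2$, which yields both powers of $\varepsilon$.

Next take $b=\sum_Q\omega_Qb_Q$, with independent fair $\omega_Q\in\{0,1\}$. Call $Q$ empty if no $i$ has $X_i\in Q$ and $U_i\le Ah$. The sample does not depend on $\omega_Q$ when $Q$ is empty. Given the $(X_i,U_i)$, the expected truncated error at each point of such a $Q^\circ$ is then at least $\zeta h$.

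For $Ah\le1$, a cube is empty with probability $(1-\pi)^n$, where $\pi=A^\beta h^{p+\beta}$. If $h=c_1\rho_1$ with $c_1$ small, this is at least $1/2$. Integration gives $R_1(T,0)\ge c\rho_1$.

If $h=c_1\rho_\infty$ with $c_1$ small, there are at least $n^{p/(2p+2\beta)}$ cubes, and $(1-\pi)^n\ge n^{-2A^\beta c_1^{p+\beta}}$. The number $V$ of empty cubes then has $EV\ge1$. Since $(1-2\pi)^n\le(1-\pi)^{2n}$, we have $EV^2\le EV+(EV)^2$. Hence $P(V>0)\ge1/2$ and $R_\infty(T,0)\ge c\rho_\infty$. □

**Proof of Theorem 2.1.** By Lemma 3.2, $\eta>0$. Since also $R_s(T,k)\ge\eta$, only the term $\Lambda_s$ with $k\ge1$ needs proof. Put
$$K=4^{p+1},\qquad\tau=\frac{2K(\eta+\delta)}\zeta,\qquad h=\min\Big\{1-2d,\Big(\frac\varepsilon{4\tau^\beta}\Big)^{1/p}\Big\},\qquad\theta=\frac h\tau.$$
As $h^{1+p/s}\asymp\Lambda_s(k,\eta+\delta)$, it suffices to show that $R_s(T,k)\ge ch^{1+p/s}$. This is clear if $K\eta>\zeta h/2$, so assume $K\eta\le\zeta h/2$.

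Let $\psi=\varphi_0+\sum_Qb_Q$, the sum being over all the cubes. The function $\psi_\theta$ satisfies (A2), so $\mathbf Y^*$ in Lemma 3.1 is a clean sample from the model. Thus
$$e=\min\{1,|T(\mathbf X,\mathbf Y^*)-\psi_\theta|\}$$
satisfies $E\|e\|_1\le\eta$. We can therefore fix a nonrandom cube $Q$ such that the average of $e$ over $Q^\circ$ has expectation at most $4^p\eta$. Applying Markov's inequality twice, and using $K\eta<1$, we find that with probability at least $1/2$
$$|T(\mathbf X,\mathbf Y^*)-\psi_\theta|\le K\eta\quad\text{on at least half of }Q^\circ.\tag{6}$$

Now let the true frontier be $\varphi=\psi-b_Q$, with clean outputs $Y_i=\varphi(X_i)-U_i$. The output $Y_i'$ of Lemma 3.1 differs from $Y_i$ only if $\theta U_i<b_Q(X_i)$, which forces $X_i\in Q$ and $U_i<\tau$. The expected number of changes is at most $nh^p\tau^\beta\le k/4$. Let the adversary present $\mathbf Y'$ when there are at most $k$ changes, and $\mathbf Y$ otherwise.

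With probability at least $1/4$, the adversary presents $\mathbf Y'$ and (6) holds. By Lemma 3.1 and (5), we then have
$$T(\mathbf X,\mathbf Y')-\varphi\ge2\zeta h-K\eta-\theta(K\eta+\delta)\ge\zeta h$$
on a set of volume at least $2^{-p-1}h^p$. Hence $R_s(T,k)\ge\frac14\zeta h\,(2^{-p-1}h^p)^{1/s}$. □

We turn to the upper bounds. For the clean sample and a set $B$ of volume $|B|$, write
$$N(B)=\operatorname{card}\{i:X_i\in B\},\qquad N_r(B)=\operatorname{card}\{i:X_i\in B,\ \varphi(X_i)-Y_i\le r\}.$$
Let $\mu$ be the counting measure of the inputs of all deleted and all inserted pairs, so that $\mu(I)\le2k$. An *$r$-box* is a box $[u,v]\subset I$ with all sides at least $r$. For $r\le1$, the *$r$-grid* divides $I$ into cubic cells of side $1/\lceil3/r\rceil\in[r/4,r/3]$.

**Lemma 3.3.** *Let $c_0=a^2/(2\cdot3^p)$ and $\rho_1\le r\le d$. There is a random set $Z_r\subset D$ such that, almost surely, every $r$-box $B$ meeting $D\setminus Z_r$ satisfies*
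$$c_0n|B|\le N(B)\le n|B|/c_0,\qquad N_r(B)\ge c_0nr^\beta|B|.\tag{7}$$
*Moreover, $E|Z_r|\le Ce^{-cnr^{p+\beta}}$ and $P(Z_r\ne\emptyset)\le Cr^{-p}e^{-cnr^{p+\beta}}$.*

**Proof.** Call a box $G$ made of cells of the $r$-grid good if
$$an|G|/2\le N(G)\le2n|G|/a,\qquad N_r(G)\ge a^2nr^\beta|G|/2.$$
Let $Z_r$ consist of the points of $D$ within one cell length, in sup-norm, of a grid box that is not good. Every $r$-box $B$ lies between grid boxes $G^-\subset B\subset G^+$ with $|G^-|\ge3^{-p}|B|$ and $|G^+|\le2^p|B|$. Each point of $B$ is within one cell length of both. This proves (7).

Put $z=nr^{p+\beta}\ge1$. By (A1), (A3) and Chernoff's bounds, a grid box of $j_1\times\dots\times j_p$ cells fails to be good with probability at most $3\exp(-cz\prod j_i)$. At most $\prod(j_i+3)$ boxes of this shape lie within one cell length of a given $x$. Summing over shapes, and using $\prod j_i\ge1+\sum(j_i-1)$, gives $P(x\in Z_r)\le Ce^{-cz}$. Finally, if each of the at most $(4/r)^p$ cells is good, then almost surely every grid box is good. □

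The next lemma bounds the region that the outliers can influence.

**Lemma 3.4.** *Let $w=4\varepsilon/(c_0t^\beta)$, and let $E_r$ be the union of the $r$-boxes $B$ with $\mu(B)\ge c_0nt^\beta|B|/2$. Then $E_r$ is empty if $r^p>w$. Otherwise its outer measure satisfies*
$$|E_r|\le5^pw\,\{1+\log_2(w/r^p)\}^p.$$

**Proof.** Any disjoint family of such boxes has total volume at most $w$. This gives the first claim, and it shows that all sides lie in $[r,w/r^{p-1}]$. Classify the boxes by the intervals $[2^jr,2^{j+1}r)$ that contain their $p$ sides. There are at most $\{1+\log_2(w/r^p)\}^p$ classes. In each class choose a maximal disjoint family, which is finite. Every box of the class meets a chosen box and is contained in its concentric fivefold enlargement. □

**Proof of Theorem 2.2.** Put $r_0=\max\{(3/c_0^2)^{1/\beta}t,\rho_1\}$. We first show that, for $r_0\le r\le d$,
$$|\widetilde q_{\alpha,n}(x)-\varphi(x)|\le(L+1)r\qquad\text{for }x\in D\setminus(Z_r\cup E_r).\tag{8}$$
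Let $B$ be an $r$-box containing such an $x$, and let $N'(B)$ be its count in the corrupted sample. We have (7) and $\mu(B)<c_0nt^\beta|B|/2$. Therefore
$$c_0n|B|/2\le N'(B)\le2n|B|/c_0,\qquad\mu(B)\le t^\beta N'(B).$$

For any $u\le x$, take $B=[u,x+r\mathbf 1]$. In this box only inserted outputs can exceed $\varphi(x)+Lr$, and their proportion is at most $t^\beta=1-\alpha$. Thus $\widetilde q_{\alpha,n}(x)\le\varphi(x)+Lr$.

For any $v\ge x$, take $B=[x-r\mathbf 1,v]$. The number of surviving outputs in this box that are at least $\varphi(x)-(L+1)r$ is at least
$$N_r(B)-\mu(B)>c_0n|B|(r^\beta-t^\beta/2)\ge2t^\beta n|B|/c_0\ge(1-\alpha)N'(B).$$
Thus $\widetilde q_{\alpha,n}(x)\ge\varphi(x)-(L+1)r$, and (8) follows.

Since the risk is at most one, we may assume $r_0\le d$ and $w<d^p$. Let $s<\infty$. The event $Z_d\ne\emptyset$ has probability at most $Ce^{-cn}$. Outside it, the error is at most $(L+1)d$ on all of $D$, and (8) gives
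$$\|\widetilde q_{\alpha,n}-\varphi\|_s^s\le Cr_0^s+C\int_{r_0}^dr^{s-1}(|Z_r|+|E_r|)\,dr.$$
By Lemma 3.3, the term in $Z_r$ has expectation at most $C\rho_1^s$. By Lemma 3.4 and the substitution $r=w^{1/p}z$, the term in $E_r$ is at most
$$Cw^{1+s/p}\int_0^1z^{s-1}\{1+p\log_2(1/z)\}^p\,dz\le Cw^{s\gamma}.$$
Jensen's inequality completes this case.

For $s=\infty$, (8) and the two lemmas give
$$P\{\|\widetilde q_{\alpha,n}-\varphi\|_\infty>(L+1)r\}\le Cr^{-p}e^{-cnr^{p+\beta}}\quad\text{if }\max\{r_0,2w^{1/p}\}\le r\le d.\tag{9}$$
Take $r=\max\{r_0,2w^{1/p},C_1\rho_\infty\}$, with $C_1$ so large that the right side is at most $C\rho_\infty$. If this $r$ exceeds $d$, the claimed bound is trivial. □

Inequality (9) is a counterpart, under contamination, of the exponential inequalities in [12]. It gives complete uniform convergence of $\widetilde q_{\alpha(n),n}$ whenever $\alpha(n)\to1$ from below and $k=o(n(1-\alpha(n)))$.

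A tall spike on a tiny set moves $g^\#$ on a whole orthant. The operator $\flat$ behaves differently.

**Lemma 3.5.** *Let $\varphi$ satisfy (A2), and let $g$ and $e\ge0$ be measurable on $D'$, with $g$ bounded. If $|g-\varphi|\le e$ outside a set of measure at most $w$, then*
$$\min\{1,\|g^\flat-\varphi\|_s\}\le C\{\|e\|_{L^s(D')}+w^\gamma\}.$$

**Proof.** Let $y>0$, and suppose $g^\flat(x)>\varphi(x)+y$. For some $u<x$ and all $v>x$ close enough to $x$, we have $\operatorname{med}_{[u,v]}g>\varphi(v)+y$. So $g>\varphi+y$ on at least half of a box containing $x$.

Suppose instead that $g^\flat(x)<\varphi(x)-y$. Choose $u<x$ with $g^\flat(x)<\varphi(u)-y$. Some $v>x$ then has $\operatorname{med}_{[u,v]}g<\varphi(u)-y$, and $g<\varphi-y$ on at least half of $[u,v]$.

The maximal operator over axis-parallel boxes is bounded on $L^2(\mathbb R^p)$ [17]. Applying it to the indicator of $\{|g-\varphi|>y\}$, we obtain
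$$|\{x\in D':|g^\flat-\varphi|>y\}|\le C\{w+\lambda(y)\},\qquad\lambda(y)=|\{e>y\}|.\tag{10}$$

Let $\Delta=\min\{1,\|g^\flat-\varphi\|_\infty\}$, which we may assume positive. Choose $x\in D$ where the absolute error exceeds $3\Delta/4$. Since $g^\flat$ is nondecreasing and $\varphi$ is Lipschitz, it exceeds $\Delta/2$ on a cube of side $c\Delta$ in $D'$. This cube lies above $x$ if the error is positive, and below $x$ otherwise. By (10),
$$\Delta^p\le C\{w+\lambda(\Delta/2)\}.\tag{11}$$
Thus either $\Delta\le2\|e\|_{L^\infty(D')}$ or $\Delta\le Cw^{1/p}$, which settles $s=\infty$.

Let $s<\infty$. If $\Delta=1$, then (11) and Markov's inequality show that $\|e\|_{L^s(D')}+w^\gamma\ge c$, and we are done. If $\Delta<1$, integrating (10) against $sy^{s-1}$ over $(0,\Delta)$ gives
$$\|g^\flat-\varphi\|_s^s\le C\{\|e\|^s_{L^s(D')}+w\Delta^s\}.$$
When $\lambda(\Delta/2)\le w$, (11) yields $w\Delta^s\le Cw^{s\gamma}$. Otherwise $w\Delta^s\le\lambda(\Delta/2)\Delta^s\le2^s\|e\|^s_{L^s(D')}$. □

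**Proof of Theorem 2.3.** We may assume $\rho_s\le d/2$. Each $B_x$ then contains a cell of the $\rho_s$-grid; let $G_x$ be the first one in a fixed enumeration. Put $K_1=(2\cdot4^p/a^2)^{1/\beta}$. If $K_1\sigma(j)\le1$, the binomial variable $N_{K_1\sigma(j)}(G_x)$ has mean at least $2j$, so it is smaller than $j$ with probability at most $e^{-j/4}$.

Let $W(x)$ be the largest $j\ge1$ with $K_1\sigma(j)\le1$ for which this happens, or zero if there is none. Then $P(W(x)\ge j)\le Ce^{-j/4}$, and it follows that
$$E\|\sigma(1+W)\|_{L^s(D')}\le C\rho_s.\tag{12}$$
Indeed, $\sigma(j)=\rho_sj^{1/\beta}$ for $s<\infty$. For $s=\infty$ we have $\sigma(j)=\rho_\infty(j/\log n)^{1/\beta}$, and we use a union bound over at most $4^pn$ cells.

Since $\varphi\ge1$, for every $j>W(x)$ the $j$th largest clean output in $B_x$ is at least $\varphi(x)\{1-L\rho_s-K_1\sigma(j)\}$. (This is trivial when $K_1\sigma(j)>1$.) Let $M(x)=\mu(B_x)$. At most $M(x)$ clean outputs were deleted from $B_x$, and $\sigma(j+j')\le2^{1/\beta}\{\sigma(j)+\sigma(j')\}$. In the corrupted sample we therefore have, for all $j\ge0$,
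$$Y_{(j+1)}(x)\ge\varphi(x)\Big[1-L\rho_s-\frac\kappa2\{\sigma(j)+\sigma(1+M+W)\}\Big].\tag{13}$$
The factors $1+\kappa\sigma(j)$ in (4) lie in $[1,2]$. Multiplying (13) by them gives
$$H\ge\varphi-\nu\{2L\rho_s+\kappa\sigma(1+M+W)\}.$$
In the other direction, at most $M(x)$ outputs in $B_x$ exceed $\varphi(x)$. Wherever $\kappa\sigma(M)\le\delta$, the choice $j=M$ in (4) gives $H\le\varphi+\nu\kappa\sigma(M)$.

By Fubini's theorem, $\int_{D'}\sigma(M)^\beta\le2\varepsilon$. Put $\tau=\min\{\delta/\kappa,\varepsilon^{1/(p+\beta)}\}$ and $w=2\varepsilon/\tau^\beta$, with $w=0$ if $k=0$. The set $\{\sigma(M)>\tau\}$ has measure at most $w$, and outside it
$$|H-\varphi|\le e:=C\big[\rho_s+\sigma(1+W)+\min\{\sigma(M),\tau\}\big].$$
If $s\le\beta$, the $L^s(D')$ norm of the last minimum is at most $C\varepsilon^{1/\beta}$. If $s>\beta$, it is at most $(2\varepsilon)^{1/s}\tau^{1-\beta/s}\le C\varepsilon^{p\gamma/(p+\beta)}$. Also
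$$w^\gamma\le C\{(\varepsilon/\delta^\beta)^\gamma+\varepsilon^{p\gamma/(p+\beta)}\}.$$
Lemma 3.5 and (12), together with $R_s\le1$, finish the proof. □

Condition (1) cannot be dropped from Theorem 2.1. To see this, replace (4) by $H(x)=\min_{j\ge0}\{Y_{(j+1)}(x)+\nu\kappa\sigma(j)\}$. Inequality (13) and the choice $j=M$ give the same two bounds on $H$, now at every point. The preceding proof with $\tau=\varepsilon^{1/(p+\beta)}$ shows that this $H^\flat$ has risk at most $C\Phi_s(k)$. Yet it satisfies (2) with $\delta=0$.

**Proof of Corollary 2.4.** Theorems 2.2 and 2.3 give
$$R_s(T',k)\le C\{\Phi_s(k)+\eta+\Lambda_s(k,\max\{\eta,\delta\})\}.$$
Since $\max\{\eta,\delta\}\ge(\eta+\delta)/2$, Theorem 2.1 bounds this by $CR_s(T,k)$. □

**Proof of Corollary 2.5.** Note that $\Lambda_s(k,t_*)=t_*$. Let $T\in\mathcal T_\delta$. If $R_1(T,0)\ge t_*$, then $R_s(T,k)\ge t_*$. Otherwise Theorem 2.1 gives $R_s(T,k)\ge c\Lambda_s(k,\max\{t_*,\delta\})$. This value of $\Lambda_s$ is $t_*$ for $\delta=0$, and $\min\{t_*,(\varepsilon/\delta^\beta)^\gamma\}$ for $\delta>0$. With Lemma 3.2, this proves the lower bounds.

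For the upper bounds, use Theorem 2.2 with $t=t_*$, or Theorem 2.3. For the infimum over all estimators, take $\delta=1$ and note that $\varepsilon^\gamma\le\Phi_s(k)$. □

**Proof of Proposition 2.6.** Replace $k\ge1$ pairs by $(0,y)$. Then $\widehat\varphi_{m,n}\ge\widehat\varphi_{1,n}\ge y/n$ on $D$. If $k>n(1-\alpha)$, also $\widehat q_{\alpha,n}\ge y$ on $D$. The operator $\#$ preserves constant lower bounds, so letting $y\to\infty$ proves both breakdown assertions.

Now let $\alpha<1$, and take the clean outputs $\varphi_0(X_i)-U_i$. For $x\in D$,
$$P\{Y>\varphi_0(x)-r\mid X\le x\}\le\{pr/(\ell d)\}^pr^\beta.$$
This is at most $(1-\alpha)/2$ for $r=c(1-\alpha)^{1/(p+\beta)}\le1$. By Markov's inequality, $\widehat q_{\alpha,n}(x)\le\varphi_0(x)-r$ with probability at least $1/2$. The upper envelope of $\widehat q_{\alpha,n}$ is at most $\varphi_0$, and its lower envelope is at most $\widehat q_{\alpha,n}$. On the same event, therefore, $\widehat q^\#_{\alpha,n}(x)\le\varphi_0(x)-r/2$. Integrating over $x$ gives the bound on $R_1(T,0)$. The last assertion follows by separating the cases $1-\alpha\ge\varepsilon$ and $1-\alpha<\varepsilon$. □

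## 4. Practical computation

The corners $u,v$ in (3) may be restricted to a regular grid of mesh at most $\rho_1$ that contains the vertices of $I$. The estimator remains monotone and in $\mathcal T_0$, and Theorem 2.2 remains true. Indeed, in the proof of (8) we round $x+r\mathbf 1$ up and $x-r\mathbf 1$ down, which only replaces $L+1$ by $2L+1$.

With the coarsest such grid, there are at most $Cn^{2p/(p+\beta)}$ box quantiles to compute. For each $u$, the minimum over $v$ is a lower monotone envelope, which the backward recursion of [12, Section 4] supplies. One then takes the maximum over $u\le x$.

## 5. Numerical illustration

We illustrate the theorems by evaluating their exponents in the standard case $\beta=1$. Table 1 gives the power of $\varepsilon$ in the risk, so larger entries are better.

**Table 1.** Exponent of the contamination term for $\beta=1$.

| Loss | $\widehat q_{\alpha,n}$ and $\widehat q^\#_{\alpha,n}$, at best | Best in $\mathcal T_0$ | Best overall |
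|---|---|---|---|
| $L^1$ | $1/(p+1)$ | $(p+1)/(2p+1)$ | $1$ |
| $L^2$ | $1/(p+1)$ | $(p+2)/(3p+2)$ | $(p+2)/(2p+2)$ |
| Sup-norm | $1/(p+1)$ | $1/(p+1)$ | $1/(p+1)$ |

In $L^1$, the exponent available to the quantile frontiers tends to zero as $p$ grows, while that of the max–min frontier stays above $1/2$.

One can also ask how many outliers can be absorbed without losing the clean $L^1$ rate $n^{-1/(p+1)}$. For the quantile frontiers this number is bounded. It is of order $n^{p^2/(p+1)^2}$ for the best member of $\mathcal T_0$, and of order $n^{p/(p+1)}$ without restriction. With one input these orders are $n^{1/4}$ and $n^{1/2}$.

In sup-norm the exponents agree, and the price of contraction is a failure to adapt to $k$. Take $p=\beta=1$. By Theorem 2.1, any $T\in\mathcal T_0$ with the optimal clean risk $R_\infty(T,0)=O(\sqrt{\log n/n})$ has sup-norm risk at least of order
$$\min\{1,\ k/\sqrt{n\log n}\}.$$
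Its risk thus fails to vanish with $\sqrt{n\log n}$ outliers. In contrast, for any fixed $\delta\in(0,1]$, the single estimator $\widetilde\varphi_{\delta,n}$ has sup-norm risk $O(\sqrt{(k+\log n)/n})$ for every $k$.

## 6. Conclusions

Under (A1)–(A3), sup-norm contraction and scale equivariance together impose a trade-off between accuracy and robustness, although neither property alone worsens the minimax rate. Max–min quantile frontiers attain this trade-off at every point, and in integrated loss they improve polynomially on the isotonized partial frontiers. Any further improvement in rate by an equivariant estimator requires some amplification of errors in the outputs, and Corollary 2.5 states how much.

Our bounds are sharp in order only, and the estimator $\widetilde\varphi_{\delta,n}$ uses the constants $a$ and $\beta$. Frontiers with jumps, and estimation up to the edge of the input support, are not covered.
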